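# A short proof of the deficiency bounds for sequence prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a computable measure and $x$ a binary string with $\mu(x)>0$. We give a short proof that, on prolongations of $x$, the a priori randomness deficiency falls by at most $\mathit{KPM}(\mu,\lceil d_\mu(x)\rceil\mid x)+O(1)$, where $\mathit{KPM}$ is prefix complexity monotone in the condition. Both prediction bounds of [1] follow, the second with one of its terms removed.

---

Write $M$ for the a priori semimeasure on $\{0,1\}^*$. It is enumerable (from below), and every enumerable semimeasure is at most a constant multiple of it. For a computable measure $\mu$ and a string $x$ with $\mu(x)>0$, the randomness deficiency is $d_\mu(x)=\log_2(M(x)/\mu(x))$. If $x$ is a prefix of $y$, the excess loss of $M$ in predicting $y$ after seeing $x$ is

$$\log_2\frac{\mu(y|x)}{M(y|x)}=\log_2\frac{\mu(y)\,M(x)}{\mu(x)\,M(y)} .$$

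Lemmas 1 and 2 of [1] bound this loss, up to an additive constant, by

$$\mathit{KP}(\mu\mid x_{1:l})+\mathit{KP}(l,\lceil d_\mu(x)\rceil)\qquad\text{for every } l\le \ell(x), \tag{1}$$

and by

$$\mathit{KPM}(\mu\mid x)+\mathit{KP}(\mathit{KPM}(\mu\mid x))+\mathit{KP}(\lceil d_\mu(x)\rceil). \tag{2}$$

Here $\ell(x)$ is the length of $x$, $\mathit{KP}$ is prefix complexity, and $\mathit{KPM}$ is defined below. Chernov and Hutter [2], and Chernov, Hutter and Schmidhuber [3, Theorem 7], prove (2) without the middle term, but with a complexity $K_*$ whose descriptions are more restricted than those of $\mathit{KPM}$. They trace the unconditional bound $\mathit{KP}(\mu)+\mathit{KP}(\lceil d_\mu(x)\rceil)$ to An. Muchnik and A. Shen.

We prove one inequality, Lemma 2, that implies all of these. The proofs in [1] construct a family of enumerable semimeasures by recursion, bound their masses through prefix-free sets of minimal strings, and mix them with complexity weights. Our proof uses a semimeasure that need not be enumerable. It can therefore be given by an explicit formula and checked one vertex at a time.

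A *semimeasure* is a function $\rho\ge0$ with $\rho(\Lambda)\le1$ and $\rho(z)\ge\rho(z0)+\rho(z1)$, where $\Lambda$ is the empty string. Let $\mu_q$, $q\in\{0,1\}^*$, be the standard uniformly enumerable list of all enumerable semimeasures. The complexity of $\mu$ means the complexity of a program $q$ with $\mu_q=\mu$. Our bounds hold for every such $q$, in particular for the best one. A string counts as its own prefix and its own prolongation.

**Definition 1** ([1]). An enumerable set $E$ of triples of strings is *$\mathit{KPM}$-correct* when

1. for each $p$ and $x$, at most one $a$ satisfies $\langle p,x,a\rangle\in E$;
2. a triple $\langle p,x,a\rangle\in E$ stays in $E$ when $p$ and $x$ are replaced by any of their prolongations.

Put $\mathit{KPM}(a\mid x)=\min\{\ell(p)\mid\langle p,x,a\rangle\in E\}$, where from now on $E$ is a fixed correct set that makes this function minimal up to an additive constant. Pairs and integers are coded by strings as usual.

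The first lemma is standard. It is a form of the characterization of a priori complexity by sums over prefix-free sets (see [4, Chapter 5]). Its proof is the usual construction of a least supermartingale majorant, the Snell envelope.

**Lemma 1.** *Let $f\ge0$ be an enumerable function on strings. If $f\le\rho$ for some semimeasure $\rho$, enumerable or not, then $f\le cM$ for some constant $c$.*

*Proof.* Put $f_0=f$ and $f_{n+1}(z)=\max\{f_n(z),\,f_n(z0)+f_n(z1)\}$. These functions are uniformly enumerable and nondecreasing in $n$, and $f_n\le\rho$ by induction. Their limit $\nu$ is therefore enumerable, with $\nu(\Lambda)\le1$ and $\nu(z)\ge\nu(z0)+\nu(z1)$. Hence $f\le\nu\le cM$. ∎

Here is the main result.

**Lemma 2.** *For some constant $C$, every computable measure $\mu=\mu_q$, every $x$ with $\mu(x)>0$ and every prolongation $y$ of $x$ satisfy*

$$\log_2\frac{\mu(y|x)}{M(y|x)}\le \mathit{KPM}(q,\lceil d_\mu(x)\rceil\mid x)+C .$$

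*Proof.* The idea is to choose a description at random, follow $M$ until that description names a multiple of some $\mu_q$ lying below $M$, and then follow that multiple instead. The switch cannot create mass. This is the stopping argument behind Ville's inequality [5]. The scaling of $\mu_q$ and the enumerable test in (3) are taken from [1].

Put

$$\bar\mu_q(u)=1-\sum_{\ell(v)=\ell(u),\ v\ne u}\mu_q(v).$$

This function is enumerable from above, uniformly in $q$. Also $\mu_q\le\bar\mu_q$, with equality when $\mu_q$ is a measure. For an integer $d$, say that $p$ *assigns* the pair $\langle q,d\rangle$ to $z$ if $z$ has a prefix $u$ with

$$\langle p,u,\langle q,d\rangle\rangle\in E\qquad\text{and}\qquad 2^{d-1}\bar\mu_q(u)<M(u). \tag{3}$$

This relation is enumerable, and hence so is the function

$$f(z)=\sup\{\,2^{-\ell(p)}\,2^{d-1}\mu_q(z)\mid p\text{ assigns }\langle q,d\rangle\text{ to }z\,\},\qquad\sup\varnothing=0 .$$

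To find a semimeasure above $f$, take an infinite binary sequence $\omega$ and put

$$\rho_\omega(z)=\begin{cases}2^{d-1}\mu_q(z),&\text{if some prefix of }\omega\text{ assigns }\langle q,d\rangle\text{ to }z,\\ M(z),&\text{if no prefix of }\omega\text{ assigns a pair to }z.\end{cases}$$

The pair in the first case is unique. Indeed, suppose that two prefixes of $\omega$ assign $a$ and $a'$ to $z$, and let $p$ be the longer one. Then $\langle p,z,a\rangle$ and $\langle p,z,a'\rangle$ lie in $E$ by requirement 2, so $a=a'$ by requirement 1.

We check that $\rho_\omega$ is a semimeasure.

- If $z$ has a pair, then $z0$ and $z1$ have the same pair. So $\rho_\omega(z)\ge\rho_\omega(z0)+\rho_\omega(z1)$, because $\mu_q$ is a semimeasure.
- If $z$ has no pair, then a child $zb$ can get one only through $u=zb$ in (3). So $\rho_\omega(zb)\le M(zb)$ whether or not $zb$ has a pair, and $\rho_\omega(z0)+\rho_\omega(z1)\le M(z)=\rho_\omega(z)$.

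In the same way, $\Lambda$ can get a pair only through $u=\Lambda$, so $\rho_\omega(\Lambda)\le M(\Lambda)\le1$.

Let $\rho(z)$ be the expectation of $\rho_\omega(z)$ when the bits of $\omega$ are independent fair coin tosses. (Each pair is assigned to $z$ on an open set of $\omega$, so $\rho_\omega(z)$ is measurable.) As an average of semimeasures, $\rho$ is a semimeasure. Since $\omega$ begins with a given $p$ with probability $2^{-\ell(p)}$, the value $\rho(z)$ is at least every term in the supremum defining $f(z)$. By Lemma 1, $f\le cM$ for a constant $c$ that depends on none of $\mu,x,y$.

Now take $\mu=\mu_q$, $x$ and $y$ as in the statement, and put $d=\lceil d_\mu(x)\rceil$, so that

$$2^{d-1}\mu(x)<M(x)\le2^d\mu(x).$$

Let $p$ be a shortest string with $\langle p,x,\langle q,d\rangle\rangle\in E$. Since $\bar\mu_q=\mu$, condition (3) holds with $u=x$, so $p$ assigns $\langle q,d\rangle$ to $y$. Thus $2^{-\ell(p)}2^{d-1}\mu(y)\le f(y)\le cM(y)$, and

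$$\frac{\mu(y)\,M(x)}{\mu(x)\,M(y)}\le\frac{2^d\mu(y)}{M(y)}\le 2c\cdot2^{\ell(p)}.$$

Taking logarithms gives the claim with $C=\log_2(2c)$. ∎

To recover (1) and (2), it remains to concatenate descriptions.

**Lemma 3.** *For all strings $q,x$, all integers $d$ and all natural $l\le\ell(x)$,*

$$\begin{aligned}\mathit{KPM}(q,d\mid x)&\le \mathit{KP}(q\mid x_{1:l})+\mathit{KP}(l,d)+O(1),\\ \mathit{KPM}(q,d\mid x)&\le \mathit{KPM}(q\mid x)+\mathit{KP}(d)+O(1).\end{aligned}$$

*Proof.* Let $U$ be the optimal machine defining $\mathit{KP}$. For each condition, its halting programs form a prefix-free set. Consider the enumerable sets

$$\begin{aligned}E_1&=\{\langle stw,z,\langle q,d\rangle\rangle\mid U(s,\Lambda)=\langle l,d\rangle,\ l\le\ell(z),\ U(t,z_{1:l})=q,\ w\in\{0,1\}^*\},\\ E_2&=\{\langle sp,z,\langle q,d\rangle\rangle\mid U(s,\Lambda)=d,\ \langle p,z,q\rangle\in E\}.\end{aligned}$$

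In both sets, the first component determines $s$. Together with $z$, it then determines $t$ or $p$ respectively, and hence $\langle q,d\rangle$. Both sets are closed under prolonging the first two components. So both are $\mathit{KPM}$-correct, and the optimality of $E$ gives the two inequalities. ∎

Lemma 2 and the first inequality give (1). Lemma 2 and the second give, for every computable measure $\mu$, every $x$ with $\mu(x)>0$ and every prolongation $y$ of $x$,

$$\log_2\frac{\mu(y|x)}{M(y|x)}\le \mathit{KPM}(\mu\mid x)+\mathit{KP}(\lceil d_\mu(x)\rceil)+O(1).$$

This is (2) without its middle term. That term arises in [1] from weighting a description $p$ by $2^{-\mathit{KP}(p)}$. Reading descriptions from a random infinite sequence, a familiar device for prefix complexity [4, Chapter 4], gives $p$ the weight $2^{-\ell(p)}$ instead.

Theorem 7 of [3] follows as well. The machines defining $K_*$ generate $\mathit{KPM}$-correct sets [3, Section 6], so $\mathit{KPM}\le K_*+O(1)$. That theorem allows any finite alphabet. So do the proofs above, if $z0,z1$ are replaced by all one-letter prolongations of $z$ and descriptions remain binary.
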